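# TRUST REGION NORMS IN WHICH THE LSQR PATH IS MONOTONE

Claude

*Autonomous unpublished manuscript*

Lukšan showed that the LSQR iterates grow in the Euclidean norm and therefore define a trust region path. We determine how far this property extends, assuming exact arithmetic and a matrix $A$ of full column rank. The polygonal LSQR path increases in a norm $(d^{\mathrm T}Wd)^{1/2}$ for every right hand side if and only if $W$ commutes with $A^{\mathrm T}A$ and satisfies explicit inequalities involving polynomial extrapolation from the spectrum to zero. If only the iterates are required to increase, and $W=w(A^{\mathrm T}A)$ with one function $w$ for all $A$, we obtain an exact criterion whenever $w(\lambda)/\lambda$ is monotone or has infimum zero. For each $r\ge2$ we construct weights $w$ for which the first $r$ segments of the path increase on every problem, while the next step can reduce the norm by any prescribed factor.

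## 1. INTRODUCTION

An inexact trust region method for nonlinear least squares obtains its step by following the iterates of a linear least squares solver until they leave the trust region. Let $A\in R^{m\times n}$ have full column rank, let $b\in R^m$, and set $B=A^{\mathrm T}A$ and $c=A^{\mathrm T}b\neq0$. In exact arithmetic the LSQR algorithm [13] generates $d_0=0$ and

$$d_i=\operatorname*{arg\,min}_{d\in\mathcal K_i}\|Ad-b\|,\qquad \mathcal K_i=\operatorname{span}\{c,Bc,\dots,B^{i-1}c\}. \tag{1.1}$$

It ends with $d_k=B^{-1}c$, where $k$ is the number of eigenspaces of $B$ in which $c$ has a nonzero component. We write $s_i=d_i-d_{i-1}$.

Lukšan [10] lists four conditions (A)–(D) under which such iterates can serve as a trust region path, and proves them for LSQR in the Euclidean norm. Trust regions are also defined by other norms $\|d\|_W=(d^{\mathrm T}Wd)^{1/2}$, with $W$ symmetric positive definite. Examples are column scalings [12] and norms built from the model Hessian [8]. Conditions (A) and (B) do not involve the trust region norm, and (D) survives a change of norm up to a constant. The remaining condition and its continuous version read as follows.

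(C) The iterates increase, i. e.
$$\|d_i\|_W>\|d_{i-1}\|_W \tag{1.2}$$
for $1\le i\le k$.

(P) The whole path increases. This means that $\|d_{i-1}+ts_i\|_W$ is increasing in $0\le t\le1$, or equivalently
$$d_{i-1}^{\mathrm T}Ws_i\ge0, \tag{1.3}$$
for $1\le i\le k$.

Condition (P) implies (C). It says that the path meets the boundary of each trust region at most once.

Earlier results concern particular norms. The case $W=B$ follows from conjugacy. The case $W=I$ goes back to the identities of Hestenes and Stiefel [9]. It was proved by Steihaug [14] for conjugate gradients, together with its preconditioned form, and in [10] and [3] for LSQR. Fong and Saunders [6] proved Euclidean monotonicity for minimum residual iterates, and Dahito and Orban [4] used such iterates in trust region methods. Further sufficient conditions can be drawn from the fact that a completely monotone function of a Stieltjes matrix has nonnegative entries, see Micchelli and Willoughby [11]. Frommer [7] used positivity of this kind to prove monotonicity of Lanczos approximations. We are not aware of an earlier characterization of the norms satisfying (P) or (C).

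We need two notions. Let $\Sigma$ be the set of eigenvalues of $B$. Choose a unit eigenvector $x_\lambda$ for each $\lambda\in\Sigma$, and call

$$\varphi(\lambda)=\frac{x_\lambda^{\mathrm T}Wx_\lambda}{\lambda},\qquad\lambda\in\Sigma, \tag{1.4}$$

a *profile* of $W$. The profile is unique if the eigenvalues are simple or if $W$ is a function of $B$. For a finite nonempty set $\Lambda\subset(0,\infty)$, let

$$E_\Lambda f=\sum_{\lambda\in\Lambda}f(\lambda)\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}\frac{\lambda'}{\lambda'-\lambda} \tag{1.5}$$

be the value at zero of the polynomial of degree less than $|\Lambda|$ which interpolates $f$ on $\Lambda$.

Our main result, Theorem 3.1, concerns an arbitrary fixed pair $A,W$. It shows that (P) holds for all $b$ if and only if $WB=BW$ and every profile satisfies

$$E_\Lambda\varphi\ge\varphi(\min\Lambda) \tag{1.6}$$

for all nonempty $\Lambda\subset\Sigma$. Each violation gives an explicit family of right hand sides for which the path turns inward. The criterion admits functions $\varphi$ which are not completely monotone, so entrywise positivity does not account for it.

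Section 2 connects one LSQR step with polynomial extrapolation. Section 3 contains the criteria for (P) and (C). Section 4 gives examples with sharp thresholds and shows that monotonicity can fail arbitrarily late and by an arbitrarily large factor.

## 2. LSQR STEPS AND POLYNOMIAL EXTRAPOLATION

In this section we assume that $WB=BW$. Write $c=\sum_{\lambda\in\Sigma_c}c_\lambda x_\lambda$, where $\Sigma_c\subset\Sigma$ has $k$ elements, $c_\lambda\ne0$, and the $x_\lambda$ are unit eigenvectors. Let $\varphi$ be given on $\Sigma_c$ by (1.4). The vectors $y_\lambda=Ax_\lambda/\sqrt\lambda$ are orthonormal eigenvectors of $AA^{\mathrm T}$. Since $x_\lambda^{\mathrm T}Wx_{\lambda'}=0$ for $\lambda\ne\lambda'$, we have

$$d^{\mathrm T}Wd'=\sum_{\lambda\in\Sigma_c}\varphi(\lambda)\,(y_\lambda^{\mathrm T}Ad)(y_\lambda^{\mathrm T}Ad'),\qquad d,d'\in\mathcal K_k. \tag{2.1}$$

The steps $s_1,\dots,s_k$ are nonzero. Indeed, $s_i=0$ would make $c-Bd_{i-1}\in\mathcal K_i$ orthogonal to $\mathcal K_i$, so the process would have ended earlier. Set

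$$z_i=\|As_i\|,\quad u_i=As_i/z_i,\quad z=[z_1,\dots,z_k]^{\mathrm T},\quad U=[u_1,\dots,u_k],\quad J=U^{\mathrm T}AA^{\mathrm T}U.$$

**Lemma 2.1.** The vectors $u_1,\dots,u_i$ form an orthonormal basis of $A\mathcal K_i$. The matrix $J$ is tridiagonal and has the eigenvalues $\lambda\in\Sigma_c$, with unit eigenvectors $U^{\mathrm T}y_\lambda$. Moreover,

$$Jz=\|Ac\|\,e_1 \tag{2.2}$$

and

$$s_j^{\mathrm T}Ws_i=z_jz_i\,e_j^{\mathrm T}\varphi(J)e_i. \tag{2.3}$$

*Proof.* By (1.1), $Ad_i$ is the orthogonal projection of $b$ onto $A\mathcal K_i$. These spaces are nested, which gives the first assertion. The symmetric matrix $J$ is tridiagonal because $AA^{\mathrm T}$ maps $A\mathcal K_i$ into $A\mathcal K_{i+1}$. Its eigenpairs are as stated because the $y_\lambda$ span $A\mathcal K_k$.

The vector $d_1$ is a positive multiple of $c$, so $u_1=Ac/\|Ac\|$. Now $Uz=Ad_k$ and $AA^{\mathrm T}Ad_k=Ac$ give (2.2). Finally, (2.3) follows from (2.1). □

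Fix an index $1\le i\le k$. Let $J_-$ and $J_+$ be the principal submatrices of $J$ with indices less than $i$ and greater than $i$, respectively. Let $a_-$ and $a_+$ be the corresponding parts of the $i$th column of $J$, and put $t_\pm=-J_\pm^{-1}a_\pm$. Vectors belonging to either block are extended by zeros to $R^k$, and an empty block gives the zero vector. For a function $f$ on $\Sigma_c$ we define the linear functionals

$$D(f)=e_i^{\mathrm T}f(J)e_i,\qquad T_\pm(f)=e_i^{\mathrm T}f(J)t_\pm,$$

$$L(f)=\frac{e_i^{\mathrm T}f(J)J^{-1}e_1}{e_i^{\mathrm T}J^{-1}e_1},\qquad M(f)=\frac{e_i^{\mathrm T}f(J)J^{-1}e_i}{e_i^{\mathrm T}J^{-1}e_i}.$$

The denominator of $L$ is positive by (2.2). We also set $X=d_{i-1}^{\mathrm T}Ws_i/z_i^2$.

**Lemma 2.2.** It holds that

$$M=T_-+D+T_+, \tag{2.4}$$

$$X=L(\varphi)-M(\varphi)+T_-(\varphi), \tag{2.5}$$

$$\frac{\|d_i\|_W^2-\|d_{i-1}\|_W^2}{z_i^2}=2X+D(\varphi)=2L(\varphi)-M(\varphi)+T_-(\varphi)-T_+(\varphi). \tag{2.6}$$

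*Proof.* Since $J$ is tridiagonal, it maps $t_-+e_i+t_+$ to a multiple of $e_i$. This vector therefore equals $J^{-1}e_i/(e_i^{\mathrm T}J^{-1}e_i)$, which proves (2.4).

Rows $i+1,\dots,k$ of (2.2) show that the part of $z/z_i$ with indices greater than $i$ equals $t_+$. Using (2.2) and (2.3) we get

$$L(\varphi)=e_i^{\mathrm T}\varphi(J)z/z_i=X+D(\varphi)+T_+(\varphi).$$

Together with (2.4) this gives (2.5). Equation (2.6) then follows from $\|s_i\|_W^2=z_i^2D(\varphi)$. □

**Lemma 2.3.** If $f$ is nonincreasing on $\Sigma_c$, then $T_-(f)\ge0$ and $T_+(f)\ge0$.

*Proof.* Extend $f$ to a nonincreasing function on $R$ and fix one of the two signs. Let $(\theta,p)$ run through an orthonormal system of eigenpairs of $J_\pm$, and let $(\lambda,v)$ run through one of $J$. Then $\theta>0$ and $t_\pm=-\sum_\theta(p^{\mathrm T}a_\pm/\theta)p$. From $Jp=\theta p+(p^{\mathrm T}a_\pm)e_i$ we obtain

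$$(\lambda-\theta)\,v^{\mathrm T}p=(p^{\mathrm T}a_\pm)(e_i^{\mathrm T}v).$$

Since $e_i^{\mathrm T}p=0$, we can write $e_i^{\mathrm T}f(J)p=\sum_\lambda(f(\lambda)-f(\theta))(e_i^{\mathrm T}v)(v^{\mathrm T}p)$. Terms with $\lambda=\theta$ vanish. Hence

$$T_\pm(f)=\sum_\theta\sum_{\lambda\ne\theta}\frac{(p^{\mathrm T}a_\pm)^2(e_i^{\mathrm T}v)^2}{\theta}\cdot\frac{f(\theta)-f(\lambda)}{\lambda-\theta}\ge0.\qquad\square$$

It remains to compare $L$ with $M$. The next lemma does this by means of a single probability distribution on subsets of the spectrum. Its first part uses Jacobi's representation of a least squares solution as an average of solutions of square subsystems (see [1]). Its second part uses the determinant formula for gap probabilities, familiar from orthogonal polynomial ensembles. We include the short derivations of both.

**Lemma 2.4.** For subsets $\Lambda\subset\Sigma_c$ with $i$ elements, let the numbers $P(\Lambda)$ have sum one and be proportional to

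$$\prod_{\lambda\in\Lambda}c_\lambda^2\prod_{\lambda,\lambda'\in\Lambda,\ \lambda<\lambda'}(\lambda'-\lambda)^2. \tag{2.7}$$

Then, for every $f$,

$$L(f)=\sum_\Lambda P(\Lambda)\,E_\Lambda f, \tag{2.8}$$

and, for every nonincreasing $f$,

$$M(f)\le\sum_\Lambda P(\Lambda)\,f(\min\Lambda). \tag{2.9}$$

*Proof.* Put $\langle f,f'\rangle=\sum_\lambda c_\lambda^2f(\lambda)f'(\lambda)$. By Lemma 2.1, $e_i=q(J)e_1$ for a polynomial $q$ of degree less than $i$. Since $(u_1^{\mathrm T}y_\lambda)^2=\lambda c_\lambda^2/\|Ac\|^2$, we have

$$L(f)=\frac{\langle q,f\rangle}{\langle q,1\rangle},\qquad M(f)=\frac{\langle q,fq\rangle}{\langle q,q\rangle}. \tag{2.10}$$

For $1\le j<i$, the number $\langle q,\lambda^j\rangle$ is a multiple of $e_i^{\mathrm T}J^{j-1}e_1=0$. Let $\hat f$ be the orthogonal projection of $f$ onto the polynomials of degree less than $i$. Then $\langle q,f\rangle=\langle q,\hat f\rangle=\hat f(0)\langle q,1\rangle$, so $L(f)=\hat f(0)$.

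Choose an orthonormal basis $q_1,\dots,q_i$ of these polynomials, and let $Q\in R^{k\times i}$ have the entries $c_\lambda q_j(\lambda)$. Then $Q^{\mathrm T}Q=I$. Denote by $Q_\Lambda$ the submatrix with rows in $\Lambda$. The numbers $(\det Q_\Lambda)^2$ are proportional to (2.7) by Vandermonde's formula, and they have sum one by the Cauchy–Binet formula. Thus $P(\Lambda)=(\det Q_\Lambda)^2$.

Let $h\in R^k$ have the entries $c_\lambda f(\lambda)$, and let $Q^{(j)}$ be $Q$ with its $j$th column replaced by $h$. Cramer's rule and the Cauchy–Binet formula give

$$\sum_\Lambda P(\Lambda)(Q_\Lambda^{-1}h_\Lambda)_j=\sum_\Lambda\det Q_\Lambda\det Q^{(j)}_\Lambda=\det(Q^{\mathrm T}Q^{(j)})=(Q^{\mathrm T}h)_j.$$

Here $Q^{\mathrm T}h$ is the coefficient vector of $\hat f$, and $Q_\Lambda^{-1}h_\Lambda$ is the coefficient vector of the interpolant of $f$ on $\Lambda$. Evaluation at zero proves (2.8).

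For $\tau\in R$, let $Q_\tau$ be $Q$ with the rows $\lambda\le\tau$ replaced by zeros, and put $G=Q_\tau^{\mathrm T}Q_\tau$. All eigenvalues of $G$ lie in $[0,1]$, so $\det G$ does not exceed the smallest of them. Let $\xi$ be the unit coefficient vector of $q/\langle q,q\rangle^{1/2}$. By the Cauchy–Binet formula and (2.10),

$$\sum_{\min\Lambda>\tau}P(\Lambda)=\det G\le\xi^{\mathrm T}G\xi=M(1_{(\tau,\infty)}).$$

A nonincreasing function on $\Sigma_c$ is a constant minus a nonnegative combination of the indicators $1_{(\tau,\infty)}$. Since $M(1)=1$, inequality (2.9) follows. □

We now construct right hand sides which isolate prescribed terms of (2.8).

**Lemma 2.5.** Fix unit eigenvectors $x_\lambda$, $\lambda\in\Sigma$. Let $\Gamma,N\subset\Sigma$ be disjoint, with $|\Gamma|=i-1$ and $N\neq\emptyset$. Let the numbers $\sigma_\mu>0$, $\mu\in N$, have sum one. Put $\chi(x)=\prod_{\lambda\in\Gamma}(x-\lambda)$ and

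$$c=\sum_{\lambda\in\Gamma}x_\lambda+\varepsilon\sum_{\mu\in N}\frac{\sqrt{\sigma_\mu}}{\chi(\mu)}\,x_\mu,\qquad b=AB^{-1}c. \tag{2.11}$$

Then, at step $i$ and as $\varepsilon\to0$,

$$X\to\sum_{\mu\in N}\sigma_\mu\bigl(E_{\Gamma\cup\{\mu\}}\varphi-\varphi(\mu)\bigr),\qquad D(\varphi)\to\frac{\sum_{\mu\in N}\sigma_\mu\,\mu\,\varphi(\mu)}{\sum_{\mu\in N}\sigma_\mu\,\mu}. \tag{2.12}$$

*Proof.* The vector $a=A\chi(B)c/\varepsilon=\sum_{\mu\in N}\sqrt{\sigma_\mu\mu}\,y_\mu$ belongs to $A\mathcal K_i$ and does not depend on $\varepsilon$. At $\varepsilon=0$ the vectors $Ac,\dots,AB^{i-2}c$ form a basis of $\mathcal Y=\operatorname{span}\{y_\lambda:\lambda\in\Gamma\}$. Hence the orthogonal projector onto $A\mathcal K_{i-1}$ tends to the orthogonal projector onto $\mathcal Y$. Since $a\perp\mathcal Y$, it follows that $u_iu_i^{\mathrm T}\to aa^{\mathrm T}/\|a\|^2$. This gives the limit of $D(\varphi)$ and also $M(\varphi)\to\sum\sigma_\mu\varphi(\mu)$.

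The vector $AA^{\mathrm T}a$ is orthogonal to $\mathcal Y$ as well, so $a_-\to0$. As $\|J_-^{-1}\|\le1/\min\Sigma$, we get $T_-(\varphi)\to0$.

For $\Lambda=\Gamma\cup\{\mu\}$, expression (2.7) equals $\varepsilon^2\sigma_\mu$ times a positive number depending only on $\Gamma$. For every other $\Lambda$ it is $O(\varepsilon^4)$. Thus $L(\varphi)\to\sum\sigma_\mu E_{\Gamma\cup\{\mu\}}\varphi$ by (2.8), and (2.5) completes the proof. □

## 3. ADMISSIBLE TRUST REGION NORMS

We no longer assume that $W$ commutes with $B$. The following theorem treats any initial number $r$ of segments. The choice $r\ge|\Sigma|$ characterizes (P).

**Theorem 3.1.** Let $A$ have full column rank, let $W$ be symmetric positive definite, and let $r\ge2$. The following statements are equivalent.

(a) For every $b$, inequality (1.3) holds for $1\le i\le\min(r,k)$.

(b) $WB=BW$, and every profile of $W$ satisfies (1.6) for all $\Lambda\subset\Sigma$ with $1\le|\Lambda|\le r$.

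If $WB\ne BW$, then $\|d_2\|_W<\|d_1\|_W$ for some $b$, so that (C) fails too.

*Proof.* If $WB\ne BW$, there are unit eigenvectors $x,x'$ of $B$ with eigenvalues $\lambda\ne\lambda'$ and $x^{\mathrm T}Wx'\ne0$. For $c=x+\varepsilon x'$ we have

$$d_1=\frac{x+\varepsilon x'}{\lambda}+O(\varepsilon^2),\qquad d_2=\frac x\lambda+\frac{\varepsilon x'}{\lambda'}. \tag{3.1}$$

Therefore

$$\|d_2\|_W^2-\|d_1\|_W^2=\frac{2\varepsilon}{\lambda}\Bigl(\frac1{\lambda'}-\frac1\lambda\Bigr)x^{\mathrm T}Wx'+O(\varepsilon^2),$$

which is negative for small $\varepsilon$ of a suitable sign. This proves the last assertion.

Let (a) hold. Then $WB=BW$ by what we have just shown. Given a profile and a set $\Lambda$ with at most $r$ elements, put $\mu=\min\Lambda$ and apply Lemma 2.5 with $\Gamma=\Lambda\setminus\{\mu\}$ and $N=\{\mu\}$. The nonnegative numbers $X$ tend to $E_\Lambda\varphi-\varphi(\mu)$. This proves (b).

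Let (b) hold. For $\mu<\lambda$ we have

$$E_{\{\mu,\lambda\}}\varphi-\varphi(\mu)=\mu\,\frac{\varphi(\mu)-\varphi(\lambda)}{\lambda-\mu},$$

so every profile is nonincreasing. For any $b$, the function $\varphi$ of Section 2 is the restriction of a profile to $\Sigma_c$. If $i\le\min(r,k)$, then (2.5) and Lemmas 2.3 and 2.4 give

$$X\ge L(\varphi)-M(\varphi)\ge\sum_\Lambda P(\Lambda)\bigl(E_\Lambda\varphi-\varphi(\min\Lambda)\bigr)\ge0.\qquad\square$$

To work with (1.6) we use divided differences, writing $f[\Gamma]$ for the divided difference of $f$ on the nodes of $\Gamma$. Formula (1.5) is equivalent to

$$E_\Gamma f=(-1)^{|\Gamma|-1}\Bigl(\prod_{\lambda\in\Gamma}\lambda\Bigr)(f/\lambda)[\Gamma]. \tag{3.2}$$

Define

$$h_\mu(\lambda)=\frac{\varphi(\mu)-\varphi(\lambda)}{\lambda(\lambda-\mu)},\qquad\lambda>\mu.$$

If $\mu<\min\Gamma$, the interpolant of $\varphi$ on $\Gamma\cup\{\mu\}$ is $\varphi(\mu)+(\mu-x)p(x)$, where $p$ interpolates $\lambda h_\mu(\lambda)$ on $\Gamma$. Consequently

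$$E_{\Gamma\cup\{\mu\}}\varphi-\varphi(\mu)=\mu\Bigl(\prod_{\lambda\in\Gamma}\lambda\Bigr)(-1)^{|\Gamma|-1}h_\mu[\Gamma]. \tag{3.3}$$

This identity reduces the exponentially many inequalities (1.6) to quadratically many.

**Corollary 3.1.** Let $\Sigma=\{\lambda_1<\dots<\lambda_\ell\}$. Condition (P) holds for all $b$ if and only if $WB=BW$ and every profile satisfies (1.6) for the $\ell(\ell-1)/2$ sets

$$\{\lambda_i\}\cup\{\lambda_j,\lambda_{j+1},\dots,\lambda_\ell\},\qquad1\le i<j\le\ell.$$

*Proof.* Only sufficiency needs proof. Fix $\mu=\lambda_i$ and put $S(\Gamma)=(-1)^{|\Gamma|-1}h_\mu[\Gamma]$ for nonempty $\Gamma\subset\{\lambda_{i+1},\dots,\lambda_\ell\}$. By (3.3), $S(\Gamma)\ge0$ when $\Gamma=\{\lambda_j,\dots,\lambda_\ell\}$. For any other $\Gamma$ there are eigenvalues $\alpha<\beta$ with $\alpha\in\Gamma$ and $\beta\notin\Gamma$. The recurrence for divided differences gives

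$$S(\Gamma)=S\bigl((\Gamma\setminus\{\alpha\})\cup\{\beta\}\bigr)+(\beta-\alpha)\,S(\Gamma\cup\{\beta\}).$$

Both sets on the right have a larger sum of indices than $\Gamma$. Downward induction on this sum shows that $S(\Gamma)\ge0$ for all $\Gamma$, and Theorem 3.1 applies. □

Next we consider norms defined for all problems at once. A *weight* is any function $w:(0,\infty)\to(0,\infty)$, with no regularity assumed. It defines $W=w(A^{\mathrm T}A)$, whose profile is $\varphi(\lambda)=w(\lambda)/\lambda$. We say that $w$ *satisfies* (P), or (C), if that condition holds for all $A$ of full column rank, of every size, and for all $b$.

A smooth function $f$ on $(a,\infty)$ is *completely monotone* if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. We use the following theorems of Bernstein (see [15, Chapter IV]). A function is completely monotone if and only if $(-1)^{|\Gamma|-1}f[\Gamma]\ge0$ for all finite nonempty $\Gamma\subset(a,\infty)$. Such functions are real analytic. For $a=0$ they are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$.

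**Corollary 3.2.** A weight satisfies (P) if and only if $h_\mu$ is completely monotone on $(\mu,\infty)$ for every $\mu>0$. This is the case, in particular, if $\varphi$ is completely monotone.

*Proof.* Every finite nonempty subset of $(0,\infty)$ is the spectrum of some $A^{\mathrm T}A$. The first assertion therefore follows from Theorem 3.1 and (3.3). For $\Lambda=\{\mu_0<\dots<\mu_p\}$, Newton's interpolation formula gives

$$E_\Lambda\varphi=\varphi(\mu_0)+\sum_{j=1}^{p}\mu_0\cdots\mu_{j-1}\,(-1)^j\varphi[\mu_0,\dots,\mu_j], \tag{3.4}$$

which proves the second assertion. □

We turn to the weaker condition (C). Let $V(\mu)\in[0,\infty]$ denote the total variation of $\varphi$ on $[\mu,\infty)$. In the next theorem $\Lambda$ ranges over all finite nonempty subsets of $(0,\infty)$, and $\mu=\min\Lambda$.

**Theorem 3.2.** Let $w$ be a weight.

(a) If $w$ satisfies (C), then for all $\Lambda$
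$$2E_\Lambda\varphi\ge\varphi(\mu)+\limsup_{t\to\infty}|\varphi(t)-\varphi(\mu)|. \tag{3.5}$$
In particular, $w(\lambda)/\lambda^2$ is completely monotone and $w$ is real analytic.

(b) The weight satisfies (C) if for all $\Lambda$
$$2E_\Lambda\varphi\ge\varphi(\mu)+V(\mu). \tag{3.6}$$

(c) If $\varphi$ is monotone, then $w$ satisfies (C) if and only if (3.5) holds for all $\Lambda$. If $\inf\varphi=0$, then $w$ satisfies (C) if and only if it satisfies (P).

*Proof.* (a) By (2.6), every limit of $2X+D(\varphi)$ obtained from Lemma 2.5 is nonnegative. Let $t>\max(1,\max\Lambda)$. The choice $\Gamma=\Lambda$, $N=\{t\}$ gives

$$2E_{\Lambda\cup\{t\}}\varphi\ge\varphi(t). \tag{3.7}$$

For $\Lambda=\{\mu\}$ the left hand side is at most $2t\varphi(\mu)/(t-\mu)$. Since $\mu>0$ is arbitrary, we obtain

$$\limsup_{t\to\infty}\varphi(t)\le2\inf\varphi. \tag{3.8}$$

Thus $\varphi$ is bounded near infinity. By (1.5), $E_{\Gamma\cup\{t\}}\varphi\to E_\Gamma\varphi$ as $t\to\infty$ for every nonempty $\Gamma$. Hence (3.7) implies

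$$2E_\Lambda\varphi\ge\limsup_{t\to\infty}\varphi(t). \tag{3.9}$$

Now take $\Gamma=\Lambda\setminus\{\mu\}$, $N=\{\mu,t\}$, $\sigma_t=\sigma=t^{-1/2}$ and $\sigma_\mu=1-\sigma$. Lemma 2.5 gives

$$2(1-\sigma)\bigl(E_\Lambda\varphi-\varphi(\mu)\bigr)+2\sigma\bigl(E_{\Gamma\cup\{t\}}\varphi-\varphi(t)\bigr)+\frac{(1-\sigma)\mu\varphi(\mu)+\sigma t\varphi(t)}{(1-\sigma)\mu+\sigma t}\ge0.$$

As $t\to\infty$, the second term tends to zero (it vanishes if $\Gamma$ is empty), and the third equals $\varphi(t)+o(1)$. Therefore

$$2E_\Lambda\varphi\ge2\varphi(\mu)-\liminf_{t\to\infty}\varphi(t). \tag{3.10}$$

Inequalities (3.9) and (3.10) together are (3.5). They imply $E_\Lambda\varphi>0$ for all $\Lambda$, so $\varphi(\lambda)/\lambda$ is completely monotone by (3.2).

(b) By (3.6), $V$ is finite. Both $V+\varphi$ and $V-\varphi$ are nonincreasing. Lemma 2.3 and (2.4) therefore give

$$T_-(\varphi)-T_+(\varphi)\ge-T_-(V)-T_+(V)=D(V)-M(V).$$

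Using (2.6), Lemma 2.4 and (3.6) we obtain

$$\frac{\|d_i\|_W^2-\|d_{i-1}\|_W^2}{z_i^2}\ge2L(\varphi)-M(\varphi+V)+D(V)\ge D(V).$$

It remains to prove strictness. Condition (3.6) implies $E_\Lambda\varphi>0$, so $\varphi$ is analytic as in (a). If $\varphi$ is not constant, then $V>0$ everywhere and $D(V)>0$. If $\varphi$ is constant, then (P) holds by Corollary 3.2.

(c) For monotone $\varphi$ the right hand sides of (3.5) and (3.6) coincide. If $\inf\varphi=0$ and $w$ satisfies (C), then $\varphi(t)\to0$ by (3.8). Thus (3.5) becomes (1.6), and $w$ satisfies (P) by Theorem 3.1. □

The classification for (P) is complete. For (C) it is not: if $\varphi$ is not monotone and $\inf\varphi>0$, we have only the necessary condition (3.5) and the sufficient condition (3.6). We also do not characterize (C) for a single fixed matrix $A$.

## 4. EXAMPLES

Table 1 shows the outcome of the criteria for several weights. The parameters $\delta$ and $\theta$ are positive, and $s$ is real.

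**Table 1.**

| | $w(\lambda)$ | (P) | (C) |
|---|---|---|---|
| 1 | $\lambda^s$ | iff $s\le1$ | iff $s\le1$ |
| 2 | $\lambda+\delta$ | yes | yes |
| 3 | $\max(\lambda,\delta)$ | no | no |
| 4 | $\lambda(\lambda+\theta)/(\lambda+1)$ | iff $\theta\ge1$ | iff $\theta\ge1/2$ |
| 5 | $(1+3\lambda^2)/(1+\lambda^2)$ | yes | yes |

The function $\varphi$ is completely monotone in row 1 for $s\le1$, in row 2, and in row 4 for $\theta\ge1$. Row 1 with $s>1$ violates (3.8). The weight in row 3 is within a factor of two of that in row 2, but it is not analytic, so Theorem 3.2 (a) excludes it.

In row 4 with $\theta<1$, the function $\varphi$ increases to the limit one. Hence (P) fails, and (3.5) reads $2E_\Lambda\varphi\ge1$. If $p$ interpolates $1/(1+x)$ on $\Lambda$, then $1-(1+x)p(x)=\prod_{\lambda\in\Lambda}(\lambda-x)/(\lambda+1)$. It follows that

$$E_\Lambda\varphi=\theta+(1-\theta)\prod_{\lambda\in\Lambda}\frac{\lambda}{\lambda+1}.$$

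The infimum over $\Lambda$ is $\theta$, which gives the threshold $1/2$. Thus (C) is strictly weaker than (P).

In row 5, $\varphi(\lambda)=1/\lambda+2\lambda/(1+\lambda^2)$ is the Laplace transform of $1+2\cos t$. This density changes sign, so $\varphi$ is not completely monotone. On the other hand,

$$h_\mu(\lambda)=\frac1{\mu\lambda^2}+\frac{2(\lambda\mu-1)}{(1+\mu^2)\lambda(1+\lambda^2)}=\int_0^\infty e^{-\lambda t}\,\frac{(t+2\sin t)\mu^2-2(1-\cos t)\mu+t}{\mu(1+\mu^2)}\,dt.$$

The numerator of the integrand is nonnegative because $(1-\cos t)^2\le t(t+2\sin t)$. For $t\le\pi$ this follows from $1-\cos t\le t$ and $\sin t\ge0$. For $t\ge\pi$ it follows from $t+2\sin t\ge2$. So (P) holds by Corollary 3.2.

The next example shows that no fixed bound on $|\Lambda|$ suffices in (1.6), and that a late violation need not be small.

**Theorem 4.1.** Let $r\ge2$ be an integer and let $K>0$. There is a weight $w$ with the following properties.

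(a) For all $A$ of full column rank and all $b$, inequality (1.3) holds for $1\le i\le\min(r,k)$.

(b) For some diagonal matrix $A$ of order $r+2$ and some $b$, it holds that $\|d_1\|_W>K\|d_{r+1}\|_W$.

*Proof.* For small $\delta>0$ let $w(\lambda)=\lambda\varphi(\lambda)$, where

$$\varphi(\lambda)=\delta^{r-1}+(2+\delta-\lambda)_+^{r-2}.$$

Here $x_+^0$ equals one for $x>0$ and zero otherwise. By the nonnegativity of B-splines [2], every divided difference of order $j\ge1$ of $\lambda\mapsto(\tau-\lambda)_+^{j-1}$ is zero or has the sign $(-1)^j$. Higher truncated powers are nonnegative integrals of these functions with respect to $\tau$. So the divided differences of $\varphi$ have the same property for $1\le j\le r-1$. Now (3.4) and Theorem 3.1 give (a).

To prove (b), put

$$\lambda_1=\delta^{2r-2},\qquad\lambda_2=1,\qquad\lambda_j=2+(j-3)\delta\quad(3\le j\le r+2),$$

and $A=\operatorname{diag}(\sqrt{\lambda_j})$. All estimates below refer to $\delta\to0$ with $r$ fixed. Let $R$ be the polynomial of degree at most $r+1$ with $R(0)=1$ and $R(\lambda_j)=(-1)^{j-1}$ for $2\le j\le r+2$. By Lagrange's formula its coefficients are $O(\delta^{1-r})$. Hence $R(\lambda_1)=1+O(\delta^{r-1})>0$. Define $c$ by

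$$c_j=\Bigl(|R(\lambda_j)|\prod_{l\ne j}|\lambda_j-\lambda_l|\Bigr)^{-1/2},$$

and set $b=A^{-1}c$. Then $c_1^2$ and $c_2^2$ are bounded, while $c_j^2$ has exact order $\delta^{1-r}$ for $j\ge3$.

The signs of $R(\lambda_j)$ alternate. Therefore, for every polynomial $p$ of degree at most $r$,

$$\sum_jc_j^2R(\lambda_j)p(\lambda_j)=\pm p[\lambda_1,\dots,\lambda_{r+2}]=0.$$

The vector $d=B^{-1}(I-R(B))c$ belongs to $\mathcal K_{r+1}$, and we have just shown that $c-Bd=R(B)c$ is orthogonal to this space. Thus $d=d_{r+1}$ and

$$\|d_{r+1}\|_W^2=\sum_j\varphi(\lambda_j)\,c_j^2\,\frac{(1-R(\lambda_j))^2}{\lambda_j}.$$

The first term is bounded because $(1-R(\lambda_1))^2=O(\lambda_1)$. The second is bounded and the third is zero. The remaining terms are bounded because $\varphi(\lambda_j)=\delta^{r-1}$ for $j\ge4$. Hence $\|d_{r+1}\|_W=O(1)$.

On the other hand, $d_1=\alpha c$ with $\alpha=c^{\mathrm T}c/c^{\mathrm T}Bc\to1/2$. Since $\varphi(\lambda_3)\ge\delta^{r-2}$, we get

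$$\|d_1\|_W^2\ge2\alpha^2\delta^{r-2}c_3^2,$$

and the right hand side has exact order $1/\delta$. A sufficiently small $\delta$ proves (b). □

We close with three applications of Theorem 3.1 to common variants of the method.

**Example 4.1** (column scaling). Let $W=\operatorname{diag}(A^{\mathrm T}A)$ and let LSQR be run without scaling. The entries of $WB-BW$ are $(B_{jj}-B_{ll})B_{jl}$. Hence (C) fails for some $b$ whenever $A$ has two columns which are neither orthogonal nor of equal length.

**Example 4.2** (preconditioning). Apply LSQR to $AS^{-1}$ with $S$ nonsingular, multiply its iterates by $S^{-1}$, and keep the Euclidean trust region. Theorem 3.1 applies to $\tilde B=S^{-\mathrm T}BS^{-1}$ and $\tilde W=S^{-\mathrm T}S^{-1}$. These matrices commute exactly when the preconditioner $H=S^{\mathrm T}S$ commutes with $B$. So every preconditioner which does not commute with $B$ violates (C) for some $b$. For $H=B+\delta I$ with $\delta>0$, we have $\tilde W=(I-\tilde B)/\delta$. Its profile $(1/\lambda-1)/\delta$ satisfies (1.6) by (3.4), so this preconditioner preserves (P) in the Euclidean norm.

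**Example 4.3** (LSMR). The LSMR iterates [5] minimize $\|Bd-c\|$ over $\mathcal K_i$. They equal $B^{-1/2}$ times the iterates (1.1) belonging to $B^{1/2}c$ in place of $c$. We may therefore apply Theorem 3.1 to $B^{-1/2}WB^{-1/2}$. It follows that the theorem holds for LSMR with the profile (1.4) replaced by $x_\lambda^{\mathrm T}Wx_\lambda/\lambda^2$. In particular, the LSMR path increases in the norm given by $W=B^s$, for all $A$ of full column rank and all $b$, if and only if $s\le2$.
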